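# An elementary proof of Sibony's bound on the Borda count approximation of Kemeny's rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sibony bounded the excess Kemeny cost of a Borda ranking by the Condorcet component of the voting profile, and bounded that component by the pairwise inconsistencies on the triples containing a fixed item. We give a short, self-contained proof of both inequalities, with the same constants, for all real-valued profiles of complete rankings and all ways of breaking ties. It replaces the spectral analysis of the Kendall distance matrix by a symmetry argument on three items. It also gives an intermediate bound that treats all triples alike and, under the worst tie-breaking, is attained for every number of items $n\ge 3$.

## 1 Introduction

Given several rankings of the items $[\![n]\!]=\{1,\dots,n\}$, Kemeny's rule selects a ranking that has as few pairwise disagreements with them as possible. Finding one is NP-hard (see [4]). The Borda count merely sorts the items by average rank, yet its cost is within a factor 5 of the optimum (see [1]).

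The gap between the two rules is caused by cycles. Geometric voting theory expresses this through the Condorcet component of a profile (see [10], [11] and [2]). At the level of majority margins, it is expressed by the decomposition into a cyclic part and a part made of differences of Borda scores (see [13], [14] and [5]). When the cyclic part vanishes, the two rules agree (see [15]).

Sibony made this quantitative in theorem 4 of [12], whose proof is the only one we know of. That proof imports from [9] the spectrum of the $n!\times n!$ Kendall distance matrix. It identifies the eigenspaces through the inner products of all pairwise comparison functions, and computes two orthogonal projections; these calculations are indicated rather than written out. It concludes with the rearrangement inequality and a perturbation bound.

This paper proves the same result (theorem 1) from the definitions. We keep the plan of [12], which is to discard the part of the cost that the Borda count optimizes and to bound the rest uniformly. The simplification comes from writing that rest as a sum over *all* triples of items. Its size can then be read off, and one inner product, evaluated by symmetry, identifies it with the Condorcet component. The argument needs no spectrum, dimension count, basis or projection on the Borda space.

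## 2 Notations and general facts

Let $n\ge2$. A ranking is a permutation $\sigma\in\mathfrak S_n$, where $\sigma(i)$ is the rank of item $i$. A *profile* is any function $p:\mathfrak S_n\to\mathbb R$, for instance the one that counts the voters casting each ranking. We write $\langle f,h\rangle=\sum_\sigma f(\sigma)h(\sigma)$ and $\|f\|_\infty=\max_\sigma|f(\sigma)|$. Indices range over $[\![n]\!]$. As in [12], let
$$K_{i,j}(\sigma)=\operatorname{sign}(\sigma(j)-\sigma(i)),\qquad B_i(\sigma)=n+1-2\sigma(i),$$
$$C_{i,j}(\sigma)=nK_{i,j}(\sigma)-2(\sigma(j)-\sigma(i)),$$
with $\operatorname{sign}(0)=0$. The *Condorcet space* $\mathcal C_n$ is the span of the $C_{i,j}$, and $p_{\mathcal C_n}$ is the orthogonal projection of $p$ on it. The *margins* of $p$ are $w_{i,j}=\langle p,K_{i,j}\rangle=-w_{j,i}$, and its *centered Borda scores* are $\beta_i=\langle p,B_i\rangle$.

Kendall's tau distance counts the pairs on which two rankings disagree, so $d(\sigma,\pi)=\frac12\sum_{i<j}\big(1-K_{i,j}(\sigma)K_{i,j}(\pi)\big)$. The Kemeny cost of $\sigma$ is therefore
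$$\mathcal R_p(\sigma):=\sum_\pi d(\sigma,\pi)p(\pi)=\frac12\binom n2\sum_\pi p(\pi)-\frac12\sum_{i<j}w_{i,j}K_{i,j}(\sigma).\tag{1}$$
We denote its minimum by $\mathcal R_p^*$.

The set $BC(p)$ of Borda rankings consists of the rankings that list the items by nondecreasing $\sum_\pi\pi(i)p(\pi)$, with ties broken arbitrarily. Equivalently, they list the items by nonincreasing $\beta_i$. Hence every $\sigma^{BC}\in BC(p)$ satisfies
$$(\beta_i-\beta_j)K_{i,j}(\sigma^{BC})=|\beta_i-\beta_j|\qquad\text{for all } i,j.\tag{2}$$

## 3 Triangle decomposition of the Condorcet component

**Definition 1.** The *triangle function* of $(i,j,k)$, and the *inconsistency* of $p$ on that triple, are
$$\Delta_{i,j,k}=K_{i,j}+K_{j,k}+K_{k,i}\qquad\text{and}\qquad t_{i,j,k}=\langle p,\Delta_{i,j,k}\rangle=w_{i,j}+w_{j,k}+w_{k,i}.$$

Both change sign when two indices are exchanged, and so vanish when two indices are equal. For distinct indices, $\Delta_{i,j,k}$ takes only the values $\pm1$, since a ranking cannot give the same sign to all three of its terms.

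In a ranking $\sigma$, item $i$ precedes $n-\sigma(i)$ items and follows $\sigma(i)-1$ items, so $\sum_kK_{i,k}=B_i$. Consequently
$$\sum_k\Delta_{i,j,k}=nK_{i,j}-B_i+B_j=C_{i,j},\qquad\text{and so}\qquad C_{i,j}+C_{j,k}+C_{k,i}=n\Delta_{i,j,k}.\tag{3}$$
Thus the triangle functions span $\mathcal C_n$. This description of the space is known (see [6] and [12]).

**Lemma 1.** *Let $x_{i,j}=-x_{j,i}$ be real numbers and let $a,b,c$ be distinct items. Then*
$$\Big\langle\sum_{i<j}x_{i,j}K_{i,j}\,,\ \Delta_{a,b,c}\Big\rangle=\frac{n!}{3}\,(x_{a,b}+x_{b,c}+x_{c,a}).$$

*Proof.* Renaming the items permutes the rankings. The number $\langle K_{i,j},\Delta_{a,b,c}\rangle$ is therefore unchanged when one permutation is applied to all its indices.

If $\{i,j\}\not\subset\{a,b,c\}$, then two of $a,b,c$ lie outside $\{i,j\}$. Exchanging them fixes $K_{i,j}$ and negates $\Delta_{a,b,c}$, so the inner product is $0$.

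Rotating $a,b,c$ shows that $K_{a,b}$, $K_{b,c}$ and $K_{c,a}$ have the same inner product with $\Delta_{a,b,c}$. These three numbers add up to $\langle\Delta_{a,b,c},\Delta_{a,b,c}\rangle=n!$, so each is $n!/3$. Since $x_{i,j}K_{i,j}=x_{j,i}K_{j,i}$, the formula follows. □

The next proposition gives three expressions for one function, which are all that the main theorem requires.

**Proposition 1.** *For every profile $p$,*
$$g:=\frac1n\sum_{i<j<k}t_{i,j,k}\,\Delta_{i,j,k}\;=\;\sum_{i<j}\Big(w_{i,j}-\frac{\beta_i-\beta_j}{n}\Big)K_{i,j}\;=\;\frac{n!}{3}\,p_{\mathcal C_n}.\tag{4}$$

*Proof.* The product $t_{i,j,k}\Delta_{i,j,k}$ does not depend on the order of its indices. When we expand the triangle functions, each triple $\{i,j,k\}$ containing a given pair $i<j$ thus contributes $t_{i,j,k}$ to the coefficient of $K_{i,j}$ in $ng$. By (3), these contributions add up to $\sum_kt_{i,j,k}=nw_{i,j}-\beta_i+\beta_j$. This gives the second expression.

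Apply lemma 1 to that expression. The $\beta$'s cancel around each triangle, leaving
$$\langle g,\Delta_{a,b,c}\rangle=\frac{n!}{3}(w_{a,b}+w_{b,c}+w_{c,a})=\frac{n!}{3}\langle p,\Delta_{a,b,c}\rangle .$$
So $\frac{n!}{3}p-g$ is orthogonal to $\mathcal C_n$, while $g\in\mathcal C_n$ by its definition. Hence $g$ is the orthogonal projection of $\frac{n!}{3}p$ on $\mathcal C_n$. □

*Remark 1.* The coefficients in the second expression form the cyclic part of the margins in the sense of [14] and [5]. For a single voter, the equality of the first two expressions is the identity behind Daniels' inequality between Kendall's and Spearman's coefficients (see [3] and [7]). The constant $n!/3$ corresponds to the eigenvalue $n!/6$ found in [9] and used in [12] (see also [8]); lemma 1 obtains it directly.

## 4 Borda count approximation of Kemeny's rule

Theorem 4 of [12] is the following statement with the third member of the chain omitted.

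**Theorem 1.** *For every $n\ge2$, every $p:\mathfrak S_n\to\mathbb R$ and every $\sigma^{BC}\in BC(p)$,*
$$\mathcal R_p(\sigma^{BC})-\mathcal R_p^*\ \le\ \frac{n!}{3}\|p_{\mathcal C_n}\|_\infty\ \le\ \frac1n\sum_{i<j<k}|t_{i,j,k}|\ \le\ \frac{n-2}{n}\sum_{1\le i<j\le n-1}\big|\langle p,K_{i,j}+K_{j,n}+K_{n,i}\rangle\big|.$$
*In particular, if $p_{\mathcal C_n}=0$, then every Borda ranking has minimum Kemeny cost.*

*Proof.* Let $\sigma^*$ minimize $\mathcal R_p$. By (1) and the second expression in (4),
$$2\big(\mathcal R_p(\sigma^{BC})-\mathcal R_p^*\big)=g(\sigma^*)-g(\sigma^{BC})+\frac1n\sum_{i<j}(\beta_i-\beta_j)\big(K_{i,j}(\sigma^*)-K_{i,j}(\sigma^{BC})\big).$$
By (2), every term of the last sum is at most $0$. The excess cost is therefore at most $\|g\|_\infty=\frac{n!}{3}\|p_{\mathcal C_n}\|_\infty$, which is the first inequality.

The second follows from the definition of $g$, since $|\Delta_{i,j,k}|=1$ for $i<j<k$.

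For the third, antisymmetry of the margins gives $t_{i,j,k}=t_{i,j,n}+t_{j,k,n}+t_{k,i,n}$. Take absolute values and sum over $i<j<k$. Each pair of items lies in $n-2$ triples, and $t_{i,n,n}=0$, so
$$\sum_{i<j<k}|t_{i,j,k}|\le(n-2)\sum_{1\le i<j\le n-1}|t_{i,j,n}|.\qquad\square$$

*Remark 2.* The bound over all triples is attained for every $n\ge3$. Take one voter for each of the $n$ rotations of the list $1,2,\dots,n$. Every item receives every rank once, so all Borda scores tie and $BC(p)=\mathfrak S_n$. For $i<j<k$, the function $\Delta_{i,j,k}$ equals $1$ on each ballot, so $t_{i,j,k}=n$. Thus $g$ equals $\binom n3$ at the identity and $-\binom n3$ at its reverse. By (1) and (4), the reverse costs $\binom n3=\frac1n\sum_{i<j<k}|t_{i,j,k}|$ more than the identity. For this Borda ranking, the first two inequalities of theorem 1 are equalities. The last member of the chain is $(n-2)\binom{n-1}{2}$, which is larger by the factor $3(n-2)/n$.

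## 5 Conclusion

Up to a constant, the Kemeny cost is the sum of a term that the Borda count minimizes pair by pair and a combination of triangle functions weighted by the inconsistencies of the profile. The symmetries of a triangle show that this combination is a multiple of the Condorcet component. These two observations give Sibony's inequalities in full, together with a bound that does not single out any item.
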